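# Limits of normalized odor representations in masking backgrounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Odors are usually smelled on top of a background. In Zwicker's model of the olfactory bulb, $N_{\rm R}$ linear receptor types drive noiseless binary channels whose common threshold is $\alpha\ge1$ times the mean excitation. Here, we ask what the best sensitivity matrix can achieve when it is fixed in advance and a steady background is chosen against it. We consider odors with $s$ ligands on average. The ligands occur independently, each with probability at most $\frac12$, and share a log-normal concentration distribution. For backgrounds up to $D\ge1$ times as concentrated as the odor, we prove that the largest information that can be guaranteed is $\min\{s,N_{\rm R}^2/(\alpha^2D^2s)\}$ bits, up to logarithmic factors and an additive constant. The upper bound holds for every matrix and has a version for all odor statistics with finite variance. The lower bound is reached by groups of receptors with identical tuning and graded sensitivities. Up to further logarithmic factors, a single such array serves all these environments. Choosing the receptors well thus cannot remove the penalty on large odors in this setting, but heterogeneous sensitivities reduce it to a power law.

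## I. Introduction

Sensory systems must register weak signals in the presence of strong ones. This is particularly hard in olfaction, where the target and the background bind to the same receptors. Mice can report a target in a variable mixture, but their performance drops when the glomerular responses overlap (Rokni et al., 2014). Since the overlap is set by the receptor sensitivities, one might expect that a well-chosen array avoids masking altogether.

Zwicker (2016) studied this situation in a model where global inhibition normalizes the excitations before they are thresholded. For random log-normal sensitivities, he found that the largest detectable dilution is proportional to the number of receptor types. He also found that odors with many ligands are hard to discriminate and that differences in the overall sensitivity of receptors are harmful. Later work changed the readout (Zwicker, 2019), included antagonism (Reddy et al., 2018), or optimized sensitivities and receptor abundances for given odor statistics (Qin et al., 2019; Teşileanu et al., 2019). Lower bounds that hold for all matrices are known in one-bit compressed sensing, but they concern the reconstruction of sparse vectors (Jacques et al., 2013; Acharya et al., 2017). To our knowledge, the information that survives in a background has not been determined for the best matrix.

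In this paper, we determine this information for the worst steady background, up to logarithmic factors. We show that (i) every fixed array can be masked, which limits both the detectable dilution and the information about large odors, and (ii) arrays with deliberately heterogeneous sensitivities reach these limits.

The masking background comes from the sign-maximization argument that Bang (1951) used for the plank problem. Yehuda and Yehudayoff (2021) used that argument to find product distributions that bias many threshold functions at once. Classical plank theorems give a point that is far from all thresholds (Ball, 1991). We also need to count the channels that still respond when no such point exists. In addition, our backgrounds must be non-negative, and their strength must scale with the number of active channels instead of all channels.

## II. Model of odor coding in a background

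We use the model of Zwicker (2016). A stimulus $\boldsymbol x\ge0$ lists the concentrations of $N_{\rm L}\ge2$ ligands and has total concentration $|\boldsymbol x|=\sum_i x_i$. The excitations, the threshold, and the activities are

$$
e_n=\sum_i S_{ni}x_i,\qquad \gamma=\frac{\alpha}{N_{\rm R}}\sum_n e_n,\qquad a_n=\mathbf 1[e_n>\gamma]. \tag{1}
$$

We allow any sensitivities $S_{ni}\ge0$ and assume $1\le\alpha\le N_{\rm R}/2$. The results depend on the inhibition strength through

$$k=N_{\rm R}/\alpha .$$

Since $\sum_n e_n=k\gamma$, fewer than $k$ channels are active for any stimulus.

The stimulus is $\boldsymbol x=\boldsymbol b+\boldsymbol c$, where $\boldsymbol c\geq0$ is a random odor and $\boldsymbol b\ge0$ is a steady background with $|\boldsymbol b|\le c_{\rm b}$. The background may depend on the matrix and on the odor statistics, but not on the odor that is presented. The transmitted information $I$ is the entropy of $\boldsymbol a(\boldsymbol b+\boldsymbol c)$ in bits, so the observer is allowed to know the background. We say that channel $n$ *deviates* if $a_n(\boldsymbol b+\boldsymbol c)\ne a_n(\boldsymbol b+\langle\boldsymbol c\rangle)$.

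We describe the variability of odors by numbers $v_i\ge0$ such that

$$
\operatorname{var}(\boldsymbol u\cdot\boldsymbol c)\le\sum_i v_iu_i^2\quad\text{for all }\boldsymbol u,\qquad\text{and set}\quad \Sigma=\sum_i v_i . \tag{2}
$$

Such numbers exist for all odor statistics with finite variance. For uncorrelated ligands, we take $v_i=\operatorname{var}(c_i)$.

For the constructions, we consider *simple odors*. Here, ligand $i$ is present independently with probability $p_i\le\frac12$, and the mean odor size is $s=\sum_i p_i\ge1$. A ligand that is present has a log-normal concentration with mean $1$ and standard deviation $\sigma\ge0$, which is the same for all ligands. Thus $\langle|\boldsymbol c|\rangle=s$ and $\Sigma\le(1+\sigma^2)s$. We write $c_{\rm b}=Ds$ and call $D$ the dilution. The largest information that an array can guarantee is

$$
I_*=\sup_{S\ge0}\ \inf_{\boldsymbol b\ge0,\ |\boldsymbol b|\le Ds} I . \tag{3}
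$$

## III. Results

### A. Every fixed array can be masked

We start with limits that hold for all sensitivities. Let $L=\ln(16N_{\rm R})$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every matrix $S\ge0$, all odor statistics, and every $c_{\rm b}>0$, each of the following holds for some background with $|\boldsymbol b|\le c_{\rm b}$.*

*(a) Under Eq. 2, each channel deviates with probability at most $400\,k^2\Sigma/c_{\rm b}^2$.*

*(b) Under Eq. 2, the expected number $\delta$ of deviating channels and the information obey*

$$
\delta\le CL^6\,\frac{k^2\Sigma}{c_{\rm b}^2},\qquad I\le\delta\log_2\frac{eN_{\rm R}}{\delta}\le\delta\log_2N_{\rm R}+2 . \tag{4}
$$

*(c) If $c_{\rm t}=\langle|\boldsymbol c|\rangle$ is finite, the Hamming distance $d$ between $\boldsymbol a(\boldsymbol b+\boldsymbol c)$ and $\boldsymbol a(\boldsymbol b)$ obeys*

$$
\langle d\rangle\le CL^6\,k\,\frac{c_{\rm t}}{c_{\rm b}} . \tag{5}
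$$

The proof is given in the Supporting Information (SI), Secs. S1–S3. The background pushes active channels further above the threshold and inactive channels further below it. One part is spread like the odors and masks narrowly tuned channels. Another part is concentrated on a few ligands and masks broadly tuned ones.

Part (b) does not follow from adding up the probabilities in part (a). It says that the entire array deviates as little, up to logarithms, as part (a) allows for a single channel. Part (c) shows that no choice of receptors improves the linear dilution law of Zwicker (2016) by more than logarithmic factors in the worst background.

Theorem 1 also holds, with $k$ replaced by $N_{\rm R}$, for arbitrary channels $a_n=\mathbf 1[\boldsymbol W_n\cdot\boldsymbol x>t_n]$ with weights of either sign, see Sec. S3. This includes linear lateral inhibition and the fixed thresholds of Zwicker et al. (2016).

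### B. Receptors with graded sensitivities reach the limit

We next construct arrays that keep responding in every background. Divide the ligands into blocks $U_1,\dots,U_B$ and assign $M$ channels to each block. Channel $m$ of block $j$ has the sensitivities

$$
S_{(j,m),i}=\xi_m\Bigl(\mathbf 1[i\in U_j]+\frac1B\Bigr),\qquad \xi_m=\frac1{\theta_m+1/B},\qquad\theta_m=\frac{8m}{BM}. \tag{6}
$$

We call these $BM$ channels a *module*. Channels of the same block have identical tuning and differ only in the overall sensitivity $\xi_m$, which could for instance reflect receptor copy numbers.

A module adds $2\sum_m\xi_m\le2BM$ to every column sum of $S$. A *graded array* consists of modules with $\sum 2BM\le k$. They use at most half of the channels. The remaining channels respond equally to all ligands, with a sensitivity that brings every column sum to $k$. Consequently, $\gamma=|\boldsymbol x|$ and

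$$
a_{(j,m)}=1\quad\Longleftrightarrow\quad\sum_{i\in U_j}x_i>\theta_m|\boldsymbol x| . \tag{7}
$$

Each block thus reports its share of the total concentration on a scale with $M$ steps. Spreading sensitivities to widen the dynamic range is an old idea (Cleland and Linster, 1999; Hopfield, 1999), and block sums are standard in data sketches (Cormode and Muthukrishnan, 2005). What matters here is how the channels are divided between blocks and steps.

**Theorem 2.** *Consider simple odors and $D\ge1$. There is an $\epsilon>0$, depending only on $\sigma$, with the following properties.*

*(a) Some graded array obeys, in every background with $|\boldsymbol b|\le Ds$,*

$$
I\ge\epsilon\min\Bigl\{s,\frac{k^2}{D^2s}\Bigr\}-1 . \tag{8}
$$

*(b) There is a single graded array, depending only on $N_{\rm R}$, $N_{\rm L}$, and $\alpha$, that obeys Eq. 8 for all simple odors and all $D\ge1$, with $k$ replaced by $k'=k/(\lceil64\ln N_{\rm L}\rceil\log_2k)$.*

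*(c) If $s\ge1/\epsilon$ and $D\le\epsilon k/\sqrt s$, there is a graded array in which, for every background with $|\boldsymbol b|\le Ds$, some channel deviates with probability at least $\epsilon$.*

The proof is given in Sec. S4, but the scaling has a simple origin. The concentration in a block fluctuates by about $(s/B)^{1/2}$, while the background can shift a typical block by $Ds/B$. Resolving the fluctuations over this range takes $M\sim D(s/B)^{1/2}$ steps. The budget $BM\sim k$ then allows $B\sim k^2/(D^2s)$ blocks, each of which transmits of order one bit. A background cannot saturate many blocks, because their shares add up to one.

### C. The guaranteed information peaks at an intermediate odor size

The two theorems determine the best possible performance.

**Corollary.** *For simple odors and $D\ge1$, let $\mathcal I=\min\{s,\,N_{\rm R}^2/(\alpha^2D^2s)\}$. Then*

$$
\epsilon\,\mathcal I-1\ \le\ I_*\ \le\ C_\sigma\ln^7(16N_{\rm R}N_{\rm L})\,\mathcal I+2, \tag{9}
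$$

*where $\epsilon>0$ and $C_\sigma$ depend only on $\sigma$.*

The scale $\mathcal I$ grows with the odor size up to $s=k/D$ and then falls as $1/s$. In the falling branch, it is proportional to $k^2V_{\rm ext}/D^2$, where $V_{\rm ext}=(1+\sigma^2)/s$ is the odor variability that also controls the activity of random arrays (Zwicker, 2016). Doubling the number of receptor types quadruples $\mathcal I$ in this branch, since the array can afford both more blocks and fewer steps per block.

The dilution at which the last channel stops responding is known without logarithms. For $s$ and $k/\sqrt s$ larger than a constant, Theorems 1(a) and 2(c) place it at

$$
D\asymp\frac{N_{\rm R}}{\alpha\sqrt s}, \tag{10}
$$

with constants that depend on $\sigma$. Here, a channel counts as responding if it deviates with probability at least $\epsilon$.

### D. Homogeneous arrays are masked by weaker backgrounds

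Zwicker (2016) proposed that copy numbers are regulated to give all channels similar mean excitations. Such arrays fail much earlier than graded ones when $\alpha>1$ is held fixed.

**Proposition 3.** *Consider simple odors with $\sigma=0$. Suppose that, without background, $\langle e_n\rangle\le(1-\eta)\langle\gamma\rangle$ for all $n$, where $\eta>0$ and $\langle\gamma\rangle>0$. Suppose also that no column sum of $S$ exceeds $\Gamma$ times the average of the column sums weighted by $p_i$. In the background $\boldsymbol b=D\langle\boldsymbol c\rangle$, the probability that any channel is active is at most*

$$
N_{\rm R}\exp\Bigl(-\frac{\eta^2Ds}{5\Gamma k}\Bigr). \tag{11}
$$

Equal mean excitations give $\eta=1-1/\alpha$, and equal column sums give $\Gamma=1$. These arrays fall silent at dilutions of order $k\ln N_{\rm R}/s$, compared to $k/\sqrt s$ in Eq. 10. For instance, let $D=1$, $s=k^{3/2}$, and $N_{\rm R}\to\infty$ at fixed $\alpha>1$. Their information then vanishes, while graded arrays, which also have equal column sums, guarantee of order $\sqrt k$ bits.

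## IV. Discussion

We determined how far the choice of sensitivities can protect a normalized odor code against a steady background. The difficulty of large odors, which Zwicker (2016) found for random arrays, persists for every array in the worst background. However, the best arrays lose information only in inverse proportion to the odor size.

The role of heterogeneity changes. Zwicker (2016) compared arrays at fixed mean activity in a known environment, where unequal sensitivities waste channels. We fix the inhibition strength and leave the background open, so channels that are idle in one background are needed in another. Theorem 2(b) further shows that, for simple odors and $D\ge1$, tailoring the receptors to the ligand frequencies gains at most logarithmic factors.

Our results are scaling laws. We did not optimize the constants or the powers of the logarithms, and Eq. 9 gives no useful numbers for real repertoires. Theorem 1(a) is more concrete. For $N_{\rm R}=1000$, $\alpha=1.4$, $s=100$, and $\sigma=0$, its proof gives a background at dilution $4300$ that puts every channel with a fluctuating input at least three standard deviations from its threshold. Typical backgrounds may be far less harmful than the worst one.

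The model neglects noise, and graded arrays need accurately spaced sensitivities. It also neglects adaptation. A channel that subtracted its response to the steady background would not be masked, so beating Theorem 1 requires such a mechanism or a different kind of channel. Primacy coding (Zwicker, 2019) is not covered, since its threshold is an order statistic of the excitations. It would be interesting to know whether it obeys a similar limit, and whether the logarithms in Eq. 9 are needed.

---

# Supporting Information

We write $N=N_{\rm R}$, $g_i=k^{-1}\sum_nS_{ni}$, and $W_{ni}=S_{ni}-g_i$. Then $\gamma=\boldsymbol g\cdot\boldsymbol x$, and channel $n$ is active exactly when $\boldsymbol W_n\cdot\boldsymbol x>0$.

## S1. Construction of the masking background

Fix ligand weights $q_i\ge0$ and define

$$
Q=\sum_iq_i,\qquad G=\sum_iq_ig_i,\qquad R_n=\sum_iq_i|W_{ni}|,\qquad\|\boldsymbol u\|^2=\sum_iq_iu_i^2 .
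$$

We call channel $n$ *relevant* if $R_n>0$ and then set $\boldsymbol w_n=\boldsymbol W_n/R_n$. In Secs. S1–S3, sets of channels contain only relevant ones. We assume that there is at least one, which implies $G>0$. The Cauchy–Schwarz inequality gives

$$
\|\boldsymbol w_n\|\ge Q^{-1/2},\qquad\|\boldsymbol g\|\ge GQ^{-1/2}. \tag{S1}
$$

**Lemma 1.** *Let $\boldsymbol x^0\ge0$ and $\rho=c_{\rm b}/(10k)$. There is a background with $|\boldsymbol b|\le c_{\rm b}$ and*

$$
b_i\ge\rho k\,q_ig_i/G \tag{S2}
$$

*such that the margins $y_n=\boldsymbol w_n\cdot(\boldsymbol x^0+\boldsymbol b)$ are non-zero and their signs $\tau_n$ obey*

$$
\sum_{n\in J}|y_n|\ge\frac\rho2\Bigl\|\sum_{n\in J}\tau_n\boldsymbol w_n\Bigr\|^2\qquad\text{whenever }|J|\le2k. \tag{S3}
$$

*Proof.* Let $\mathcal T=\{n:R_n<G/2\}$. For $n\in\mathcal T$, we have $\sum_iq_iS_{ni}\ge G-R_n>G/2$. The non-negative quantities $\sum_iq_iS_{ni}$ add up to $kG$ over the whole array, so $|\mathcal T|\le2k$. For $n\notin\mathcal T$, non-negativity of $S$ gives $w_{ni}\ge-2g_i/G$.

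For each set $A$ with $|A|\le3k$, define

$$
b_i^A=b_i^\emptyset+\rho q_i\sum_{n\in A}w_{ni},\qquad b_i^\emptyset=\rho q_i\Bigl(\sum_{n\in\mathcal T}|w_{ni}|+\frac{7kg_i}{G}\Bigr).
$$

The first term of $b_i^\emptyset$ compensates the channels in $A\cap\mathcal T$. The other channels in $A$ subtract at most $6k\rho q_ig_i/G$. Hence every $\boldsymbol b^A$ obeys Eq. S2 and is non-negative. Since $\sum_iq_i|w_{ni}|=1$, we also have $|\boldsymbol b^A|\le\rho(9k+|A|)$.

Following Bang (1951), choose among these sets one that maximizes

$$
F(A)=\sum_{n\in A}\boldsymbol w_n\cdot(\boldsymbol x^0+\boldsymbol b^\emptyset)+\frac\rho2\Bigl\|\sum_{n\in A}\boldsymbol w_n\Bigr\|^2,
$$

and take $\boldsymbol b=\boldsymbol b^A$. Put $\tau_n=1$ for $n\in A$ and $\tau_n=-1$ otherwise. If the symmetric difference obeys $|A\triangle J|\le3k$, expanding the square gives

$$
0\ge F(A\triangle J)-F(A)=-\sum_{n\in J}\tau_ny_n+\frac\rho2\Bigl\|\sum_{n\in J}\tau_n\boldsymbol w_n\Bigr\|^2 . \tag{S4}
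$$

For $J=\{n\}$ with $n\in A$, this yields $y_n>0$. All channels in $A$ are thus active for the non-negative stimulus $\boldsymbol x^0+\boldsymbol b$, so $|A|<k$.

It follows that $|\boldsymbol b|\le10k\rho=c_{\rm b}$ and that Eq. S4 applies to every $J$ with $|J|\le2k$. Single channels now show that $\tau_ny_n>0$ for all $n$, and Eq. S4 becomes Eq. S3. ∎

## S2. Choice of the ligand weights

To count channels with Eq. S3, we need weights for which each channel has one dominant ligand. We obtain them by heavy-tailed rescaling, a device familiar from precision sampling (Andoni et al., 2011).

**Lemma 2.** *For every probability vector $\boldsymbol\pi$ on the ligands, there are weights $q_i\ge\pi_i$ with the same support such that $Q\le4L$ and*

$$
\max_i q_i|w_{ni}|\ge\frac1{5L^2}\qquad\text{for every relevant }n. \tag{S5}
$$

*Proof.* Let $r_n=\sum_i\pi_i|W_{ni}|$. By Carathéodory's theorem, there is a probability vector $\boldsymbol\pi'$ with the same values $r_n$ that is supported on at most $N+1$ ligands from the support of $\boldsymbol\pi$.

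Let $X_i\in[1,e^L]$ be independent with $P(X_i\ge x)=1/x$ on this interval, so that $\langle X_i\rangle=1+L$. Set $q_i=\pi_i+\pi_i'X_i$. Since $\langle Q\rangle=2+L\le2L$, we have $Q\le4L$ with probability at least $\frac12$.

Fix a channel with $r_n>0$. Put $u_i=\pi_i'|W_{ni}|/r_n$, $Y_i=u_iX_i$, and $Y=\max_iY_i$. Note that $\sum_iu_i=1$.

If some $u_i\ge1/L$, then $Y\ge1/L$ surely. Otherwise, $P(Y_i\ge1/L)=Lu_i$ whenever $Lu_i\ge e^{-L}$. The remaining terms contribute at most $(N+1)e^{-L}\le\frac18$ to $\sum_iLu_i=L$. In both cases,

$$P(Y<1/L)\le e^{-L+1/8}.$$

Using $e^z\le1+(e-1)z$ on $[0,1]$ and Markov's inequality for the exponential, we also get

$$
P\Bigl(\sum_i\min(Y_i,1)>4L\Bigr)\le e^{(e-1)(1+L)-4L}\le e^{-L}.
$$

These two failure probabilities, summed over all channels, are less than $\frac12$. Hence there is an outcome with $Q\le4L$ in which neither failure occurs for any channel. For this outcome,

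$$
\frac{R_n}{r_n}=1+\sum_iY_i\le1+4L\max(Y,1)\le5L^2Y .
$$

Since $\max_iq_i|W_{ni}|\ge r_nY$, Eq. S5 follows. ∎

## S3. Number of responding channels

We now prove Theorem 1. The cases $\Sigma=0$ and $c_{\rm t}=0$ are trivial. For parts (a) and (b), we use $\boldsymbol x^0=\langle\boldsymbol c\rangle$ and $\pi_i=v_i/\Sigma$. For part (c), we use $\boldsymbol x^0=0$ and $\pi_i=\langle c_i\rangle/c_{\rm t}$.

We always take $q_i\ge\pi_i$. A channel that is not relevant then has $\boldsymbol W_n\cdot(\boldsymbol c-\boldsymbol x^0)=0$ almost surely and never changes its state. If no channel is relevant, there is nothing to prove.

**Single channels.** In parts (a) and (b), Eq. 2 gives $\operatorname{var}(\boldsymbol w_n\cdot\boldsymbol c)\le\Sigma\|\boldsymbol w_n\|^2$, while Eq. S3 gives $|y_n|\ge\frac\rho2\|\boldsymbol w_n\|^2$. By Chebyshev's inequality, channel $n$ deviates with probability

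$$
f_n\le\frac{\Sigma\|\boldsymbol w_n\|^2}{y_n^2}\le\frac{2\Sigma}{\rho|y_n|}. \tag{S6}
$$

For $\boldsymbol q=\boldsymbol\pi$, Eq. S1 implies $|y_n|\ge\rho/2$. Hence $f_n\le4\Sigma/\rho^2=400k^2\Sigma/c_{\rm b}^2$, which is part (a). From here on, we use the weights of Lemma 2.

**Channels near the threshold.** Let $\bar e_n$ and $\bar\gamma$ be the excitations and the threshold for the stimulus $\boldsymbol x^0+\boldsymbol b$. Equations S1 and S2 give

$$
\bar\gamma\ge\frac{\rho k\|\boldsymbol g\|^2}{G}\ge\frac{\rho k\|\boldsymbol g\|}{\sqrt Q}\ge\frac{\rho kG}{Q}>0. \tag{S7}
$$

Call a channel *near* if $\bar e_n\ge\bar\gamma/2$ and *far* otherwise. At most $2k$ channels are near.

Assign to each near channel a ligand $i$ that attains the maximum in Eq. S5. Group the channels by this ligand and by the sign of $\tau_nw_{ni}$. Within a group, order them by increasing $|y_n|$ and apply Eq. S3 to the first $j$ of them. Keeping only coordinate $i$ of the norm, where all terms have the same sign, we find

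$$
j\,|y_{(j)}|\ge\frac\rho2\,q_i\Bigl(\frac{j}{5L^2q_i}\Bigr)^2,\qquad\text{that is,}\qquad\frac1{|y_{(j)}|}\le\frac{50L^4q_i}{\rho j}.
$$

There are at most two groups per ligand, and $\sum_{j\le N}1/j\le L$. Therefore,

$$
\sum_{n\ \rm near}\frac1{|y_n|}\le\frac{100L^5Q}{\rho}\le\frac{400L^6}{\rho}. \tag{S8}
$$

**Discrimination.** By Eqs. S6 and S8, the near channels contribute at most $800L^6\Sigma/\rho^2$ to $\delta$.

A far channel deviates only by becoming active. This requires $e_n-\bar e_n>\bar\gamma/4$ or $\bar\gamma-\gamma>\bar\gamma/4$. Even in the second event, fewer than $k$ channels are active. Since $\sum_nS_{ni}^2\le k^2g_i^2$, Eq. 2 gives

$$\sum_n\operatorname{var}(e_n)\le k^2\Sigma\|\boldsymbol g\|^2,\qquad \operatorname{var}(\gamma)\le\Sigma\|\boldsymbol g\|^2 .$$

By Chebyshev's inequality and Eq. S7, the far channels thus contribute at most

$$
\frac{16(k^2+k)\Sigma\|\boldsymbol g\|^2}{\bar\gamma^2}\le\frac{32Q\Sigma}{\rho^2}\le\frac{128L\Sigma}{\rho^2}.
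$$

Inserting $\rho=c_{\rm b}/(10k)$ gives the bound on $\delta$.

The entropy of channel $n$ is at most $f_n\log_2(e/f_n)$. Subadditivity and concavity then give $I\le\delta\log_2(eN/\delta)$. Finally, $\delta\log_2(e/\delta)\le\log_2e<2$, which completes part (b).

**Detection.** In part (c), $\langle c_i\rangle\le c_{\rm t}q_i$ and thus $\langle|\boldsymbol w_n\cdot\boldsymbol c|\rangle\le c_{\rm t}$. By Markov's inequality, channel $n$ changes its state with probability at most $c_{\rm t}/|y_n|$. By Eq. S8, the near channels contribute at most $400L^6c_{\rm t}/\rho$ to $\langle d\rangle$.

Adding an odor cannot lower the threshold, so a far channel changes only if $\sum_iS_{ni}c_i>\bar\gamma/2$. The expected number of such channels is at most $2kc_{\rm t}G/\bar\gamma\le2Qc_{\rm t}/\rho$. This proves part (c). ∎

**General threshold channels.** For $a_n=\mathbf 1[\boldsymbol W_n\cdot\boldsymbol x>t_n]$, take $\rho=c_{\rm b}/(10N)$ and $b_i^\emptyset=\rho q_i\sum_n|w_{ni}|$. Subtract $t_n/R_n$ from $y_n$ and from the $n$-th linear term of $F$, and maximize over all sets $A$. Then $\boldsymbol b\ge0$, $|\boldsymbol b|\le2N\rho$, and Eq. S3 holds for all $J$. The proof applies with every channel treated as near.

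## S4. Information of graded arrays

For a real random variable, let $\mathcal Q(X,\ell)=\sup_zP(z\le X\le z+\ell)$. We use the Kolmogorov–Rogozin inequality (Rogozin, 1961): there is an absolute constant $C_0$ such that, for independent $X_i$ and $0<\ell\le\Lambda$,

$$
\mathcal Q\Bigl(\sum_iX_i,\Lambda\Bigr)\le C_0\frac\Lambda\ell\Bigl(\sum_i\bigl[1-\mathcal Q(X_i,\ell)\bigr]\Bigr)^{-1/2}. \tag{S9}
$$

Call a block *rich* if $\sum_{i\in U_j}p_i\ge s/(2B)$.

**Lemma 3.** *There is an integer $K\ge160$, depending only on $\sigma$, with the following property. Consider simple odors, $D\ge1$, and a module of a graded array that has at least $B/4$ rich blocks and obeys*

$$
K\le B\le s/K,\qquad BM\ge KD\sqrt{sB}. \tag{S10}
$$

*In every background with $|\boldsymbol b|\le Ds$, the output of the module has entropy at least $B/16$, and none of its patterns has probability above $\frac12$.*

*Proof.* Put $\kappa=1+\sigma^2$ and $\ell=1/(2\sqrt\kappa)$. A ligand that is present has median concentration $2\ell$. An interval of length $\ell$ misses either the point $0$ or all values above $\ell$. Since $p_i\le\frac12$, this gives $1-\mathcal Q(c_i,\ell)\ge p_i/2$.

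Let $C_j=\sum_{i\in U_j}c_i$ and $\Lambda=\frac{\ell}{4C_0}\sqrt{s/B}$. For large $K$, we have $\Lambda\ge\ell$, and Eq. S9 yields $\mathcal Q(C_j,\Lambda)\le\frac12$ for every rich block.

Let $\mathcal A$ be the event that $|\boldsymbol c|$ is within $2\sqrt{\kappa s}$ of $s$. Chebyshev's inequality gives $P(\mathcal A)\ge\frac34$. On $\mathcal A$, the total concentration lies between $T_\pm=|\boldsymbol b|+s\pm2\sqrt{\kappa s}$. For large $K$, we have $s\ge K^2\ge16\kappa$ and thus $0<T_-<T_+\le3Ds$.

Fix a pattern of the module that occurs on $\mathcal A$. By Eq. 7, a block with all channels active holds a share above $8/B$, so there are fewer than $B/8$ such blocks. At least $B/8$ rich blocks remain.

For each of these blocks, the pattern confines the share to an interval $[\theta_{m-1},\theta_m]$, where $\theta_0=0$. On $\mathcal A$, the total concentration in the block then lies in $[\theta_{m-1}T_-,\theta_mT_+]$. Since the background is fixed, $C_j$ is confined to a fixed interval of length at most

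$$
\frac{24Ds}{BM}+\frac{32\sqrt{\kappa s}}{B}\le\Bigl(\frac{24}K+32\sqrt{\frac\kappa K}\Bigr)\sqrt{\frac sB}\le\Lambda ,
$$

again for large $K$. The $C_j$ are independent, so the pattern and $\mathcal A$ occur together with probability at most $2^{-B/8}$.

Each pattern therefore has probability at most $\frac14+2^{-B/8}\le\frac12$. Conditioning on whether $\mathcal A$ occurs shows that the entropy is at least $\frac34\bigl(\frac B8-\log_2\frac43\bigr)\ge\frac B{16}$. ∎

**Known environment.** For Theorem 2(a), take a single module with

$$
B=\Bigl\lfloor\min\Bigl\{\frac sK,\frac{k^2}{16K^2D^2s}\Bigr\}\Bigr\rfloor,\qquad M=\Bigl\lfloor\frac k{2B}\Bigr\rfloor . \tag{S11}
$$

If $B<K$, Eq. 8 is trivial for small enough $\epsilon$. Otherwise, $B\le\sqrt{sB}\le k/(4KD)$. Hence $M\ge1$ and $BM\ge k/4$, which verifies Eq. S10.

Fill the blocks one after another, closing each as soon as it is rich, and put any leftover ligands into the last block. Before the leftovers are added, each block uses probability mass at most $s/(2B)+\frac12\le s/B$, so all blocks can be made rich. Lemma 3 now gives Eq. 8.

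**A responding channel.** For Theorem 2(c), take $B=K$ and $M=\lfloor k/(2K)\rfloor$, and fill the blocks as above. Equation S10 holds when $s\ge K^2$ and $D\le k/(4K^{3/2}\sqrt s)$.

By Lemma 3, the pattern differs from the response to the mean stimulus with probability at least $\frac12$. Hence there are a block and a direction, up or down, in which the number of active channels changes with probability at least $1/(4K)$. The channels of a block switch in a fixed order, so the first one in that direction deviates with at least this probability.

**Unknown environment.** For Theorem 2(b), we use the standard probabilistic construction of expanding bipartite graphs. Let $Z=\lceil64\ln N_{\rm L}\rceil$. We claim that, for every $B$, there are $Z$ partitions into $B$ blocks with the following property: for all simple odors with $s\ge160B$, one of the partitions has at least $B/4$ rich blocks.

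Draw the partitions by assigning ligands to blocks uniformly and independently. Mark at most $B/4$ block labels in each partition. Let $E$ be the set of ligands that lie in marked blocks in at least $3Z/8$ partitions. For a fixed marking, Hoeffding's inequality shows that each ligand belongs to $E$ with probability at most $e^{-Z/32}$, independently of the other ligands. Thus,

$$
P(|E|\ge64B)\le\bigl(N_{\rm L}e^{-Z/32}\bigr)^{64B}\le e^{-ZB}.
$$

There are at most $2^{ZB}$ markings, so we can fix partitions for which $|E|<64B$ for every marking.

Now suppose that each partition has fewer than $B/4$ rich blocks, and mark these blocks. In each partition, the marked blocks carry at least half of the probability mass $s$. Averaging over partitions, the fraction $u=s^{-1}\sum_{i\in E}p_i$ obeys $\frac12\le u+\frac38(1-u)$, so $u\ge\frac15$. Since $p_i\le\frac12$, this implies $|E|\ge2s/5\ge64B$. This contradiction proves the claim.

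For each power of two $B$ with $2\le B\le k'/2$ and each of its $Z$ partitions, include a module with $M=\lfloor k'/(2B)\rfloor$. The modules obey $\sum2BM\le k'Z\log_2k=k$, so they form a graded array.

Given the odor statistics and $D$, choose $B$ as in Eq. S11 with $k'$ in place of $k$, rounded down to a power of two. If this gives no $B\ge K$, the bound is trivial for small $\epsilon$. Otherwise, Eq. S10 holds as before, and one of the modules with this $B$ has enough rich blocks. Lemma 3 completes the proof of Theorem 2. ∎

**Proof of the Corollary.** The lower bound is Theorem 2(a). Theorem 1(b) gives $I_*\le C_\sigma L^7k^2/(D^2s)+2$.

For the other branch, note that the set of ligands present has entropy at most $s\log_2(eN_{\rm L}/s)$. Given a set of $t$ ligands, the channels are $N$ affine half-spaces in $\mathbb R^t$, which produce at most $\sum_{j\le t}\binom Nj\le(N+1)^t$ patterns. Hence $I\le s\log_2(eN_{\rm L}/s)+s\log_2(N+1)$ for every array and every background. ∎

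## S5. Silencing of homogeneous arrays

To prove Proposition 3, let $g_{\max}=\max_ig_i$, so that $g_{\max}\le\Gamma\langle\gamma\rangle/s$. All averages of $e_n$ and $\gamma$ refer to odors without background.

In the background $D\langle\boldsymbol c\rangle$, the input $\boldsymbol W_n\cdot\boldsymbol x$ has mean at most $-t$, where $t=(1+D)\eta\langle\gamma\rangle$. Its fluctuating part is a sum of independent centered terms bounded by $|W_{ni}|\le kg_{\max}$. Its variance is at most

$$
kg_{\max}\sum_ip_i|W_{ni}|\le2kg_{\max}\langle\gamma\rangle\le\frac{2kg_{\max}t}{\eta}.
$$

Bernstein's inequality gives

$$
P(a_n=1)\le\exp\Bigl(-\frac{t}{kg_{\max}(4/\eta+2/3)}\Bigr)\le\exp\Bigl(-\frac{\eta^2Ds}{5\Gamma k}\Bigr).
$$

Summing over the channels yields Eq. 11. ∎
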